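\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Recovery of Analysis Sparse Vectors with Linear Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an analysis-sparse vector from Gaussian measurements, given weights that encode prior information about its support. The guarantee of Daei, Haddadi and Amini for weighted $\ell_1$ analysis asks for about $\kappa^2\delta$ measurements. Here $\kappa$ is the condition number of the analysis operator, and $\delta$ is the statistical dimension of a descent cone in the coefficient domain. We prove that $O(\kappa\delta)$ measurements suffice, for every operator, signal and choice of weights. The decoder solves a sequence of weighted $\ell_1$ analysis problems on one half of the measurements and uses the other half to reset the weights. It is exact without noise, and it is stable and robust. Weights fixed in advance cannot achieve this rate. We also show that a polynomial-time decoder with a smaller power of $\kappa$ would find planted sparse vectors in random subspaces beyond the square-root barrier, which is believed to be hard.
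\end{abstract}

\begin{IEEEkeywords}
$\ell_1$ analysis, prior information, condition number, reweighting, planted sparse vector.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing \cite{CT,Don} aims to reconstruct a structured vector $\bm x\in\R^n$ from a small number of observations
\begin{equation}\label{eq.model}
\bm y=\bm{Ax}+\bm\epsilon\in\R^m,\qquad \|\bm\epsilon\|_2\le\eta .
\end{equation}
In the analysis model \cite{CENR,Nam}, the structure is that $\Om\bm x$ has few nonzero entries, for a known operator $\Om\in\R^{p\times n}$. Often something is also known about where these entries lie. A common description is a partition $\mathcal P_1,\dots,\mathcal P_L$ of $\{1,\dots,p\}$ together with the accuracies $\alpha_j=|\mathcal P_j\cap\cS|/|\mathcal P_j|$, where $\cS$ is the support of $\Om\bm x$. Such knowledge is converted into weights $\bm w\in\R_+^p$ for the program
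\begin{equation}\label{eq.P}
\mathsf P^{\bm w}_\eta:\qquad \min_{\bm z\in\R^n}\ \|\Om\bm z\|_{1,\bm w}:=\sum_{i=1}^p w_i|(\Om\bm z)_i|\quad\text{s.t.}\quad\|\bm y-\bm{Az}\|_2\le\eta .
\end{equation}
Let $\bm A$ be standard Gaussian, let $\kappa=\kappa(\Om)$ be the condition number, and let $\delta$ be the statistical dimension of the descent cone of $\|\cdot\|_{1,\bm w}$ at $\Om\bm x$. Daei, Haddadi and Amini \cite[Theorem 1]{DHA} showed that $\mathsf P_0^{\bm w}$ returns $\bm x$ with probability at least $1-e^{-t^2/2}$ once
\begin{equation}\label{eq.old}
m>\big(\kappa\sqrt\delta+t\big)^2+1 .
\end{equation}

The factor $\kappa^2$ also appears in the frame bound of \cite{KR}. It has been refined through Renegar's condition number \cite{ALW}, through the Gram matrix of $\Om$ \cite{GKM,TD}, and for diagonal operators \cite{Ky}. These works analyze a single program with fixed weights, and for such a program the factor $\kappa^2$ is unavoidable in the worst case (Proposition~\ref{prop.fixed}). For square $\Om$, the problem is sparse regression with a Gaussian design of known covariance $\bm\Sigma=(\Om\Om^T)^{-1}$. The standard polynomial-time guarantee there is proportional to $\kappa(\bm\Sigma)=\kappa^2$ \cite{RWY}. Better results are known under additional assumptions: low treewidth \cite{KKMR21}, a few outlying eigenvalues \cite{KKMR23}, or, for approximate recovery, a random support \cite{CMS}. We know of no polynomial-time method that lowers the exponent of $\kappa$ for all operators and all supports.

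In this work we replace \eqref{eq.old} by
\begin{equation}\label{eq.new}
m\ge C\kappa\,(\delta+t^2),
\end{equation}
with an absolute constant $C$, by letting the data update the weights. We also prove that the exponent one is optimal among polynomial-time decoders, provided the planted sparse vector problem is hard.

The reason for the gain is as follows. Let $\sigma_1$ and $\sigma_n$ be the extreme singular values of $\Om$. Suppose that the weights vanish on a small set $\cT$, and that $R$ is the weighted $\ell_1$ mass of $\Om\bm x$ outside $\cT$. Then the error of \eqref{eq.P} is at most of order $R/(\sigma_n\sqrt m)$. Conversely, independent measurements turn an estimate with error $E$ into a new set whose missed mass is at most of order $\sigma_1\delta E/\sqrt m$. One round therefore multiplies $R$ by about $\kappa\delta/m$. The same measurements serve in every round, because the iteration remembers only $\cT$, which takes few values.

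The building blocks have a history. Reweighting was proposed in \cite{CWB} and used for the analysis model in \cite{CENR}. Zero weights on an estimated support appear in \cite{VL,WY}. The correction step is the debiasing of \cite{ZZ,JM}, which was combined with sample splitting and thresholding for isotropic designs in \cite{NT}. Measuring a set by its squared weights follows \cite{RW}. Our contribution is the combination that yields \eqref{eq.new}, together with the matching reduction.

Section~\ref{sec.geom} collects the geometric tools. Section~\ref{sec.main} states the decoder and the results, and Section~\ref{sec.ex} gives examples. The proofs are in the Appendix.

Vectors and matrices are set in boldface and index sets in calligraphic type. The vector $\bm c_{\cT}$ agrees with $\bm c$ on $\cT$ and vanishes elsewhere, and $\odot$ is the entrywise product. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries, and $\bm g$ is always such a vector. The spectral norm is $\|\cdot\|$, and $(a)_+=\max\{a,0\}$. The singular values of $\Om$ are $\sigma_1\ge\dots\ge\sigma_n\ge0$. We put $\kappa_r=\sigma_1/\sigma_{n-r}$, so that $\kappa_0=\kappa(\Om)$. Logarithms are natural.

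\section{Convex Geometry}\label{sec.geom}
\subsection{Descent Cones and Statistical Dimension}
For a convex function $f$ on $\R^p$, the descent cone at $\bm c$ is
\[
\cD(f,\bm c)=\{\bm z:\ f(\bm c+t\bm z)\le f(\bm c)\text{ for some }t>0\}.
\]
If $\bm c$ does not minimize $f$, the polar of this cone is $\bigcup_{\lambda\ge0}\lambda\,\partial f(\bm c)$.

\begin{defn}[\cite{ALMT}]
The statistical dimension of a convex cone $\mathcal C$ with polar $\mathcal C^\circ$ is $\delta(\mathcal C)=\E\dist^2(\bm g,\mathcal C^\circ)$.
\end{defn}
It is monotone under inclusion. It equals $k$ for a $k$-dimensional subspace and $k-\frac12$ for a half-space of that subspace.

\subsection{Gaussian Width and Tail Bounds}
The Gaussian width of a set $\cE$ is $\omega(\cE)=\E\sup_{\bm h\in\cE}\langle\bm g,\bm h\rangle$. We use three standard facts.

\emph{(G1)} \cite{BLM} If $F$ is a $1$-Lipschitz function of $\bm g$, then $\operatorname{Var}F\le1$, and each of the events $\pm(F-\E F)>t$ has probability at most $e^{-t^2/2}$. For $J$ such functions, $\E\max_jF_j\le\max_j\E F_j+\sqrt{2\log J}$.

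\emph{(G2)} (Gordon's inequalities \cite{Gor}, with (G1).) Let $\bm G\in\R^{k\times n}$ be standard Gaussian and let $\cE$ be a nonempty closed set of unit vectors. Each of the following holds with probability at least $1-e^{-t^2/2}$:
\begin{gather*}
\min_{\bm h\in\cE}\|\bm{Gh}\|_2\ge\sqrt{k-1}-\omega(\cE)-t,\qquad
\min_{\|\bm a\|_2=1}\max_{\bm h\in\cE}\langle\bm a,\bm{Gh}\rangle\ge\omega(\cE)-\sqrt k-t,\\
\|\bm G\|\le\sqrt k+\sqrt n+t .
\end{gather*}

\emph{(G3)} \cite[Example 2.12]{BLM} For a real vector $\bm a$ and $\ell>0$, we have $\sum_ia_i(g_i^2-1)\le2\|\bm a\|_2\sqrt\ell+2\|\bm a\|_\infty\ell$ with probability at least $1-e^{-\ell}$.

Finally, for $\lambda\ge0$ let
\[
\phi(\lambda)=\E(|g_1|-\lambda)_+^2=\sqrt{2/\pi}\int_0^\infty u^2e^{-(u+\lambda)^2/2}\,du .
\]
Since $u^2+\lambda^2\le(u+\lambda)^2\le2u^2+2\lambda^2$,
\begin{equation}\label{eq.phi}
\frac{e^{-\lambda^2}}{2\sqrt2}\le\phi(\lambda)\le e^{-\lambda^2/2}.
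\end{equation}

\section{Main Results}\label{sec.main}
The decoder works with weights $\bm v\in[1,\infty)^p$ and a budget $H$. Write $\cost(\cT)=\sum_{i\in\cT}v_i^2$, so that $|\cT|\le\cost(\cT)$.

\begin{defn}
The pair $(\bm v,H)$ is \emph{admissible} for a nonempty set $\cS$ if
\begin{equation}\label{eq.adm}
\cost(\cS)\le H\qquad\text{and}\qquad\sum_{i=1}^pe^{-v_i^2}\le H .
\end{equation}
\end{defn}

Any weights for \eqref{eq.P} yield an admissible pair with a budget of order $\delta$. This is a variant of \cite[Proposition 1]{FM}.

\begin{prop}\label{prop.adm}
Let $\bm w\in\R_+^p$, let $\bm c\in\R^p$ have support $\cS\ne\emptyset$, and let $H\ge30\,\delta(\cD(\|\cdot\|_{1,\bm w},\bm c))$. Then there is a smallest $\tau\ge0$ with $\sum_ie^{-1-\tau^2w_i^2}\le H$. For this $\tau$, the weights
\begin{equation}\label{eq.v}
v_i=\sqrt{1+\tau^2w_i^2}
\end{equation}
make $(\bm v,H)$ admissible for $\cS$.
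\end{prop}
Proof. See Appendix~\ref{app.adm}.

The weights \eqref{eq.v} are computed from $\bm w$ and $H$ alone. For the decoder we take $m=2M$ even, and split the measurements into two groups $(\bm A_1,\bm y_1)$ and $(\bm A_2,\bm y_2)$ of $M$ rows each. For a set $\cT$, let
\begin{equation}\label{eq.xT}
\widehat{\bm x}(\cT)\in\arg\min\big\{\|(\Om\bm z)_{\cT^c}\|_{1,\bm v}:\ \|\bm y_1-\bm A_1\bm z\|_2\le\eta\big\}.
\end{equation}
This is \eqref{eq.P} on the first group, with the weights on $\cT$ set to zero. Ties are broken by a fixed rule that does not use the second group, for instance by least Euclidean norm.

\begin{alg}\label{alg}
Set $\cT_0=\emptyset$ and $K=\lfloor H\rfloor+1$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Compute $\bm x_k=\widehat{\bm x}(\cT_k)$.
\item Compute $\bm b=\Om\big(\bm x_k+M^{-1}\bm A_2^T(\bm y_2-\bm A_2\bm x_k)\big)$.
\item List the indices with $v_i^2\le H$ in nonincreasing order of $|b_i|/v_i$. Let $\cT_{k+1}$ be the shortest initial segment of cost at least $H$, or the whole list if there is none.
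\end{enumerate}
Return $\widehat{\bm x}=\widehat{\bm x}(\cT_K)$.
\end{alg}

The algorithm solves at most $H+2$ convex programs, which are linear programs when $\eta=0$.

\begin{thm}\label{thm.main}
Fix $\bm x\in\R^n$ and $\Om\in\R^{p\times n}$. In \eqref{eq.model}, let $\bm A$ be standard Gaussian and let $\bm\epsilon$ be deterministic or independent of $\bm A$.

(a) Let $\sigma_{n-r}>0$, let $(\bm v,H)$ be admissible for a set $\cS$, and let $m\ge\max\{3200\,\kappa_rH,\ 200\,r\}$. With probability at least $1-2e^{-H}$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq.err}
\|\widehat{\bm x}-\bm x\|_2\le\frac{1}{\sqrt{m/2}}\left(10\,\eta+\frac{35\,\|(\Om\bm x)_{\cS^c}\|_{1,\bm v}}{\sigma_{n-r}}\right).
\end{equation}

(b) Let $\Om$ have full column rank, let $\bm x\ne\bm0$, $\bm w\in\R_+^p$ and $t>0$, and suppose that
\begin{equation}\label{eq.m}
m\ge10^5\,\kappa(\Om)\Big(\delta\big(\cD(\|\cdot\|_{1,\bm w},\Om\bm x)\big)+t^2\Big).
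\end{equation}
Run Algorithm~\ref{alg} with $H=m/(3200\,\kappa(\Om))$ and the weights \eqref{eq.v}. With probability at least $1-e^{-t^2/2}$, we have $\|\widehat{\bm x}-\bm x\|_2\le15\eta/\sqrt m$. In particular, $\widehat{\bm x}=\bm x$ if $\eta=0$.
\end{thm}
Proof. See Appendix~\ref{app.main}.

In part (b) the decoder has exactly the inputs of $\mathsf P^{\bm w}_\eta$. Part (a) also covers rank-deficient operators and compressible signals. The stable bound printed in \cite{DHA} has no term for the discarded coefficients. Some such term is needed, since otherwise the case $\eta=0$ would give exact recovery of dense vectors at the price of sparse ones.

The constants are large and have not been optimized, so \eqref{eq.m} improves on \eqref{eq.old} only for large $\kappa$. In the noiseless case one can have both guarantees. Suppose that $\Om$ has full column rank, $\Om\bm x$ has $s$ nonzero entries, and $m>s$. Almost surely, $\bm A$ is injective on each of the finitely many subspaces $\R\bm x+\{\bm z:(\Om\bm z)_{\cU^c}=\bm0\}$ with $|\cU|=s$. Then $\bm x$ is the unique solution of $\bm{Az}=\bm y$ with the fewest nonzero analysis coefficients. One may therefore run both decoders and keep the sparser feasible output.

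When the accuracies are known, the weights are explicit. Take
\begin{equation}\label{eq.prior}
v_i=\sqrt{\log(e/\alpha_j)}\quad(i\in\mathcal P_j),\qquad
H\ge H_{\bm\alpha}:=\sum_{j=1}^L|\mathcal P_j|\,\alpha_j\log(e/\alpha_j),
\end{equation}
with $v_i^2=\log(ep)$ on classes where $\alpha_j=0$. Then $\cost(\cS)=H_{\bm\alpha}$ and $\sum_ie^{-v_i^2}\le(|\cS|+1)/e\le H_{\bm\alpha}$. The pair is admissible, and $3200\,\kappa H_{\bm\alpha}$ measurements suffice. If the weights are computed from accuracies that are wrong by a factor of at most two, the same calculation shows that the budget $2H_{\bm\alpha}$ is admissible.

Noise chosen with knowledge of $\bm A$ can be handled with the same number of measurements.

\begin{cor}\label{cor.adv}
In Theorem~\ref{thm.main}(a), let $\eta>0$ and allow $\bm\epsilon$ to depend on $\bm A$. Add independent $\mathcal N(0,2\eta^2/H)$ variables to the entries of $\bm y$, and run Algorithm~\ref{alg} with $\eta'=4\eta\sqrt{M/H}$. Then \eqref{eq.err} holds with $\eta'$ in place of $\eta$, with probability at least $1-2e^{-H/4}$. For $H=m/(3200\kappa_r)$, we have $\eta'=160\sqrt{\kappa_r}\,\eta$.
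\end{cor}
Proof. See Appendix~\ref{app.adv}.

We turn to lower bounds. First, no analysis of \eqref{eq.P} with fixed weights can give \eqref{eq.new}.

\begin{prop}\label{prop.fixed}
There is an absolute constant $c_1>0$ with the following property. Let $\kappa\ge1$, and let $s\ge2$ and $n\ge4\kappa^2s$ be even. There is $\Om\in\R^{n\times n}$ with $\kappa(\Om)=\kappa$ such that, for every $\bm w\in\R_+^n$, some $s$-analysis-sparse $\bm x$ fails to be the unique solution of $\mathsf P_0^{\bm w}$ with probability at least $1-2e^{-m/2}$ whenever
\[
m\le c_1\kappa^2s\log\frac{n}{\kappa^2s}.
\]
\end{prop}
Proof. See Appendix~\ref{app.fixed}.

Exhaustive search needs only $s+1$ measurements, so a lower bound for general decoders must be computational. In the \emph{planted sparse vector problem} $\mathrm{PSV}(n,s)$, the unknown is a unit vector $\bm u\in\R^{n+1}$ with at most $s$ nonzero entries. The input is a matrix with $n/2$ independent $\mathcal N(\bm0,\bm I-\bm{uu}^T)$ rows, and the task is to find $\pm\bm u$. The null space of the input is a uniformly random subspace of dimension $n/2+1$ through $\bm u$.

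Linear programming solves this problem for $s$ up to about $\sqrt n$ \cite{SWW,DH}. For $s=n^{1/2+\varepsilon}$ with fixed $\varepsilon>0$, we know of no polynomial-time algorithm that works for every $\bm u$, and low-degree lower bounds for closely related models suggest that none exists \cite{DKWB,MW}. Lattice methods \cite{ZSWB} need the entries of $\bm u$ to lie in a discrete set, whereas here they are arbitrary. We work in exact real arithmetic, with Gaussian sampling and matrix square roots counted as polynomial-time operations.

\begin{thm}\label{thm.hard}
Let $n$ be a multiple of $4$, let $\kappa\ge3$, and let
\begin{equation}\label{eq.hard}
1\le s\le m\le10^{-5}\min\{n,\ \kappa n/s\}.
\end{equation}
Suppose that a decoder, given $(\Om,\bm A,\bm{Ax})$ with $\bm A\in\R^{m\times n}$ standard Gaussian, returns $\bm x$ with probability at least $3/4$, for every $\Om\in\R^{n\times n}$ with $\kappa(\Om)\le\kappa$ and every $\bm x$ with at most $s$ nonzero analysis coefficients. Then $\mathrm{PSV}(n,s)$ can be solved for every $\bm u$, with probability at least $1/3$, using polynomially many operations and calls to the decoder.
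\end{thm}
Proof. See Appendix~\ref{app.hard}.

Suppose that $C\kappa^{1-\gamma}s\log^Cn$ measurements sufficed for a polynomial-time decoder, for some $0<\gamma\le1$. Take $\kappa=n^{1/4}$ and $s=\lceil n^{1/2+\gamma/10}\rceil$. Up to logarithms, this number of measurements is $n^{3/4-3\gamma/20}$, while $\kappa n/s\asymp n^{3/4-\gamma/10}$. Hence \eqref{eq.hard} holds for large $n$, and $\mathrm{PSV}(n,s)$ would be solvable in polynomial time. In this conditional sense, the exponent of $\kappa$ in Theorem~\ref{thm.main} is optimal. We claim no unconditional computational lower bound.

The reduction begins by regressing one coordinate of a negatively spiked Gaussian on the others, as in \cite{KKMR24,BDT}. In those works the covariance is hidden from the algorithm. Here the decoder must be given the exact operator and noiseless data, which requires a further construction.

\section{Examples}\label{sec.ex}
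The following comparisons come from the bounds above; we report no simulations.

First, suppose there is no prior information, so that $L=1$ and $H_{\bm\alpha}=s\log(ep/s)$. Let $p=n$, and let $\kappa$ and $s$ both be of order $n^{1/4}$. For the operator of Proposition~\ref{prop.fixed}, every choice of fixed weights needs order $n^{3/4}\log n$ measurements for some signal. Algorithm~\ref{alg} needs $O(n^{1/2}\log n)$ for each operator and signal.

Second, let $L=2$, and suppose that a set $\mathcal P_1$ of size $2s$ contains all but at most $s/\log(ep)$ elements of the support. Then $H_{\bm\alpha}\le s\log(2e)+s\le3s$, so $O(\kappa s)$ measurements suffice. Condition \eqref{eq.old} asks for at least $\kappa^2(s-\frac12)$, whatever the weights.

Last, let $\bm X$ have independent $\mathcal N(\bm0,\bm\Sigma)$ rows with $\bm\Sigma\succ0$ known, and let $\bm\beta\in\R^n$ be $s$-sparse. Put $\Om=\bm\Sigma^{-1/2}$, $\bm A=\bm X\Om$ and $\bm x=\bm\Sigma^{1/2}\bm\beta$. Theorem~\ref{thm.main} recovers $\bm\beta$ exactly from $\bm{X\beta}$, in polynomial time, with
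\[
O\big(\sqrt{\kappa(\bm\Sigma)}\;s\log(en/s)\big)
\]
samples. No further assumption is made on $\bm\Sigma$, on the support, or on the sizes of the coefficients.

\appendices
\section{Proof of Proposition~\ref{prop.adm}}\label{app.adm}
Write $s=|\cS|$, $\cD=\cD(\|\cdot\|_{1,\bm w},\bm c)$, $\delta=\delta(\cD)$ and $\bm a=\bm w\odot\sgn(\bm c)$. The cone $\cD$ contains all $\bm z$ supported on $\cS$ with $\langle\bm a,\bm z\rangle\le0$. Hence
\begin{equation}\label{eq.ds}
\delta\ge s-\tfrac12\ge s/2\ge\tfrac12 .
\end{equation}
For the weights \eqref{eq.v}, the first sum in \eqref{eq.adm} is nondecreasing in $\tau$, and the second is continuous and nonincreasing. It therefore suffices to find one value $\tau_0$ at which both are at most $30\delta$.

If $\bm a=\bm0$, then $\cD$ is the coordinate subspace indexed by the zero weights. The first sum is $s\le\delta$, and the second tends to $\delta/e$ as $\tau\to\infty$.

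Otherwise put $\tau_0=2\sqrt\delta/\|\bm a\|_2$. The first sum is $s+4\delta\le6\delta$. The description of the polar cone gives
\[
\dist^2(\bm g,\cD^\circ)=\min_{\lambda\ge0}\big\{\|\bm g_{\cS}-\lambda\bm a\|_2^2+Y_\lambda^2\big\},\qquad
Y_\lambda=\Big(\sum_{i\notin\cS}(|g_i|-\lambda w_i)_+^2\Big)^{1/2}.
\]
By Markov's inequality and symmetry, with probability at least $1/4$ this minimum is at most $4\delta$ and $\langle\bm g,\bm a\rangle\le0$. On this event the minimizer satisfies $\lambda^2\|\bm a\|_2^2\le4\delta$. Thus $\lambda\le\tau_0$ and $Y_{\tau_0}\le Y_\lambda\le2\sqrt\delta$.

By (G1), $\operatorname{Var}Y_{\tau_0}\le1$. Chebyshev's inequality then gives $\E Y_{\tau_0}\le2\sqrt\delta+2$, so
\[
\sum_{i\notin\cS}\phi(\tau_0w_i)=\E Y_{\tau_0}^2\le8\delta+9\le26\delta .
\]
By \eqref{eq.phi} and \eqref{eq.ds}, the second sum is at most $s/e+(2\sqrt2/e)\,26\delta\le30\delta$. \qed

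\section{Proof of Theorem~\ref{thm.main}}\label{app.main}
Rescale $\Om$ so that $\sigma_{n-r}=1$ and $\|\Om\|=\kappa_r$. The hypotheses of (a) give $H\ge1$, $M\ge1600\kappa_rH$ and $M\ge100r$. Put
\[
\bm c=\Om\bm x,\qquad R(\cT)=\|\bm c_{\cT^c}\|_{1,\bm v},\qquad\bm h(\cT)=\widehat{\bm x}(\cT)-\bm x .
\]
Let $\cF(N)$ be the family of sets of cost at most $N$. By \eqref{eq.adm},
\begin{equation}\label{eq.count}
|\cF(N)|\le\sum_{\cU}e^{N-\cost(\cU)}=e^N\prod_i\big(1+e^{-v_i^2}\big)\le e^{N+H}.
\end{equation}
Every set $\cT_k$ produced by the algorithm belongs to $\cF(2H)$.

\emph{Step 1: from missed mass to estimation error.} We claim that, with probability at least $1-e^{-H}$,
\begin{equation}\label{eq.step1}
\sqrt M\,\|\bm h(\cT)\|_2\le\max\{10\eta,\ 20R(\cT)\}\qquad\text{for all }\cT\in\cF(2H).
\end{equation}
Let $\bm P_0$ project onto the span of the last $r$ right singular vectors of $\Om$. Inverting the other singular values gives $\bm D\in\R^{n\times p}$ with $\|\bm D\|=1$ and $\bm D\Om=\bm I-\bm P_0$. Let $\bm P_{\cU}$ project onto the span of the columns of $\bm D$ indexed by $\cU$. Put $\rho=\sqrt M/10$ and
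\[
\cE=\big\{\bm h:\ \|\bm h\|_2=1,\ \|(\Om\bm h)_{\cT^c}\|_{1,\bm v}\le\rho\text{ for some }\cT\in\cF(2H)\big\}.
\]
Take $\bm h\in\cE$ and a corresponding $\cT$. Form $\cU$ by adding to $\cT$ all other indices with $|(\Om\bm h)_i|>\rho v_i/(7H)$. The added indices cost at most $7H$, so $\cU\in\cF(9H)$. The vector $\bm u=(\Om\bm h)_{\cU^c}$ satisfies
\[
\|\bm u\|_{1,\bm v}\le\rho,\qquad\|\bm u\|_2^2\le\frac{\rho}{7H}\|\bm u\|_{1,\bm v}\le\frac{\rho^2}{7H}.
\]
Now $\bm h=\bm P_0\bm h+\bm D(\Om\bm h)_{\cU}+\bm{Du}$. The middle term equals $(\bm I-\bm P_0)\bm h-\bm{Du}$, so its norm is at most $1+\rho/\sqrt{7H}$. Therefore
\begin{align*}
\langle\bm g,\bm h\rangle\le{}&\|\bm P_0\bm g\|_2+\Big(1+\frac{\rho}{\sqrt{7H}}\Big)\max_{\cU\in\cF(9H)}\|\bm P_{\cU}\bm g\|_2\\
&+\sqrt2\rho+\frac{\rho}{\sqrt{7H}}\Big(\sum_i\big(|(\bm D^T\bm g)_i|-\sqrt2v_i\big)_+^2\Big)^{1/2}.
\end{align*}
By (G1) and \eqref{eq.count}, the maximum has mean at most $\sqrt{9H}+\sqrt{20H}\le7.5\sqrt H$. The entries of $\bm D^T\bm g$ have variance at most one. By \eqref{eq.phi} and \eqref{eq.adm}, the last sum thus has mean at most $H$. Since $8.5/\sqrt7+\sqrt2\le4.7$,
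\[
\omega(\cE)+\sqrt{2H}\le\sqrt r+9\sqrt H+4.7\rho\le0.795\sqrt M .
\]
Also $\sqrt{M-1}\ge0.999\sqrt M$. By (G2), with probability at least $1-e^{-H}$ we have $\|\bm A_1\bm h\|_2\ge\sqrt M/5$ on $\cE$. (This is vacuous if $\cE$ is empty.) By homogeneity, for all $\bm h\in\R^n$ and $\cT\in\cF(2H)$,
\[
\sqrt M\|\bm h\|_2\le\max\big\{5\|\bm A_1\bm h\|_2,\ 10\|(\Om\bm h)_{\cT^c}\|_{1,\bm v}\big\}.
\]
The vector $\bm x$ is feasible in \eqref{eq.xT}. Hence $\|\bm A_1\bm h(\cT)\|_2\le2\eta$ and $\|(\Om\bm h(\cT))_{\cT^c}\|_{1,\bm v}\le2R(\cT)$, which proves \eqref{eq.step1}.

\emph{Step 2: the corrected coefficients.} When the current set is $\cT$, the algorithm computes $\bm b=\bm c+\bm\xi(\cT)$, where
\[
\bm\xi(\cT)=\Om\Big[\big(\bm I-M^{-1}\bm A_2^T\bm A_2\big)\bm h(\cT)+M^{-1}\bm A_2^T\bm\epsilon_2\Big]
\]
and $\bm\epsilon_2$ is the noise in the second group. We claim that, with probability at least $1-e^{-H}$,
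\begin{equation}\label{eq.step2}
\|\bm\xi(\cT)_{\cS\cup\cT'}\|_{1,\bm v}\le\frac{\kappa_rH}{M}\Big(12\sqrt M\|\bm h(\cT)\|_2+8\eta\Big)\qquad\text{for all }\cT,\cT'\in\cF(2H).
\end{equation}
Condition on $(\bm A_1,\bm\epsilon)$. All the vectors $\bm h(\cT)$ are then fixed, and $\bm A_2$ is still standard Gaussian.

For unit vectors $\bm a$ and $\bm h$, the nonzero eigenvalues of $(\bm{ah}^T+\bm{ha}^T)/2$ are among $(\langle\bm a,\bm h\rangle\pm1)/2$, and their squares sum to at most one. So (G3) shows that, for any fixed $\bm a$ and $\bm h$,
\[
\big\langle\bm a,(\bm I-M^{-1}\bm A_2^T\bm A_2)\bm h\big\rangle\le\|\bm a\|_2\|\bm h\|_2\Big(2\sqrt{\frac{10H}{M}}+\frac{20H}{M}\Big)\le6.9\,\|\bm a\|_2\|\bm h\|_2\sqrt{\frac HM},
\]
except with probability $e^{-10H}$. Likewise, $\langle\bm a,\bm A_2^T\bm\epsilon_2\rangle\le\|\bm a\|_2\,\eta\sqrt{20H}$ except with probability $e^{-10H}$.

Apply these bounds to $\bm h=\bm h(\cT)$ and $\bm a=\Om^T(\bm v\odot\bm\theta)$, where $\bm\theta$ is $\pm1$ on $\cS\cup\cT'$ and zero elsewhere. Since $\cost(\cS\cup\cT')\le3H$, we have $\|\bm a\|_2\le\kappa_r\sqrt{3H}$. By \eqref{eq.count}, there are at most $e^{6H}2^{3H}$ triples $(\cT,\cT',\bm\theta)$. The total failure probability is at most $2\cdot2^{3H}e^{-4H}\le e^{-H}$. Maximizing over $\bm\theta$ gives \eqref{eq.step2}, because $6.9\sqrt3\le12$ and $\sqrt{60}\le8$.

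From now on, assume \eqref{eq.step1} and \eqref{eq.step2}.

\emph{Step 3: contraction.} Let $\cT=\cT_k$, $\cT'=\cT_{k+1}$ and $\bm\xi=\bm\xi(\cT)$. We first check that
\begin{equation}\label{eq.greedy}
\|\bm b_{\cS\setminus\cT'}\|_{1,\bm v}\le\|\bm b_{\cT'\setminus\cS}\|_{1,\bm v}.
\end{equation}
Every index of $\cS$ is on the algorithm's list, so this is clear if $\cT'$ is the whole list. Otherwise $\cost(\cT')\ge H\ge\cost(\cS)$. Let $\lambda$ be the last ratio $|b_i|/v_i$ selected. The left side of \eqref{eq.greedy} is at most $\lambda\cost(\cS\setminus\cT')$, and the right side is at least $\lambda\cost(\cT'\setminus\cS)$. This proves \eqref{eq.greedy}.

Since $\bm b=\bm c+\bm\xi$, it follows that
\[
R(\cT')-R(\cS)=\|\bm c_{\cS\setminus\cT'}\|_{1,\bm v}-\|\bm c_{\cT'\setminus\cS}\|_{1,\bm v}\le\|\bm\xi_{\cS\cup\cT'}\|_{1,\bm v}\le\frac{240R(\cT)+128\eta}{1600}.
\]
With $\Delta=R(\cS)+0.08\eta$, we obtain
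\begin{equation}\label{eq.contr}
R(\cT_{k+1})\le\tfrac16R(\cT_k)+\Delta .
\end{equation}

\emph{Step 4: the number of rounds.} We use a counting argument of a type familiar from fractional optimization \cite{Rad}. Let $s=|\cS|$, and order the numbers $v_i|c_i|$, $i\in\cS$, as $a_1\ge\dots\ge a_s$. Put $B_j=\sum_{i\ge j}a_i$ and $B_{s+1}=0$. A positive subset sum $Q$ lies in some interval $(B_{j+1},B_j]$. Its subset must contain an index at most $j$, so $Q\ge a_j$ and $2Q>a_j+B_{j+1}=B_j$. Thus every positive subset sum lies in one of the $s$ intervals $(B_j/2,B_j]$. A sequence of positive subset sums, each at most half the previous one, therefore has at most $s$ terms.

Let $Q_k=\|\bm c_{\cS\setminus\cT_k}\|_{1,\bm v}$, which is such a subset sum or zero. Since $Q_k\le R(\cT_k)\le Q_k+\Delta$, \eqref{eq.contr} gives $Q_{k+1}\le(Q_k+7\Delta)/6$. If $Q_k>3.5\Delta$, then $Q_{k+1}<Q_k/2$. If $Q_k\le3.5\Delta$, then $Q_{k+1}\le3.5\Delta$. Hence $Q_k\le3.5\Delta$ for all $k\ge s$. As $K-1\ge s$,
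\[
R(\cT_K)\le\tfrac16(4.5\Delta)+\Delta=1.75\Delta .
\]
By \eqref{eq.step1}, $\sqrt M\|\widehat{\bm x}-\bm x\|_2\le\max\{10\eta,\ 35R(\cS)+2.8\eta\}$. Undoing the scaling proves (a).

For (b), let $\cS$ be the support of $\Om\bm x$ and take $r=0$. By \eqref{eq.m}, $H\ge31(\delta+t^2)$, so Proposition~\ref{prop.adm} gives admissibility. By \eqref{eq.ds}, $2e^{-H}\le e^{-t^2/2}$. Part (a) now applies, and $10\sqrt2\le15$. \qed

\section{Proof of Corollary~\ref{cor.adv}}\label{app.adv}
We use a Gaussian change of measure, as in the analysis of the Gaussian mechanism \cite{Mir}. Let $\bm\zeta\sim\mathcal N(\bm0,\nu^2\bm I_{2M})$ be the added vector, where $\nu^2=2\eta^2/H$. By (G1), $\|\bm\zeta\|_2\le2\nu\sqrt{2M}=\eta'$ except with probability $e^{-M}\le e^{-H}$.

Let $\pi(\bm A)$ be the probability, given $\bm A$, that the claimed bound fails on the input $\bm{Ax}+\bm\zeta$. Theorem~\ref{thm.main}(a) gives $\E\pi(\bm A)\le3e^{-H}$. Given $(\bm A,\bm\epsilon)$, the density of $\bm\epsilon+\bm\zeta$ with respect to the law of $\bm\zeta$ has second moment $e^{\|\bm\epsilon\|_2^2/\nu^2}\le e^{H/2}$. By the Cauchy--Schwarz and Jensen inequalities, the actual failure probability is at most
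\[
e^{H/4}\,\E\sqrt{\pi(\bm A)}\le\sqrt3\,e^{-H/4}.\tag*{\qed}
\]

\section{Proof of Proposition~\ref{prop.fixed}}\label{app.fixed}
Let $\Om$ be block diagonal, with $n/2$ copies of
\[
\frac1{\sqrt2}\begin{pmatrix}\kappa&1\\ \kappa&-1\end{pmatrix}.
\]
Its singular values are $\kappa$ and $1$. Put $q=s/2$, and choose the $q$ blocks whose two weights have the largest sums. Let $\bm x$ equal $(1,0)$ on these blocks and zero elsewhere. Then $\Om\bm x$ has $s$ nonzero entries.

For $\bm u\in\R^{n/2-q}$, let $\bm z(\bm u)$ vanish on the chosen blocks and equal $(0,u_j)$ on the $j$th remaining block. By the choice of blocks, $\|\Om\bm z(\bm u)\|_{1,\bm w}\le\|\Om\bm x\|_{1,\bm w}$ whenever $\|\bm u\|_1\le\kappa q$. Moreover $\bm A\bm z(\bm u)=\bm{Gu}$ for a standard Gaussian submatrix $\bm G$ of $\bm A$. It suffices to solve $\bm{Gu}=\bm{Ax}$ with $\|\bm u\|_1\le\kappa q$.

Put
\[
k=\lfloor\kappa^2q\rfloor\ge\frac{\kappa^2s}{4},\qquad b=\Big\lfloor\frac{n/2-q}{k}\Big\rfloor\ge\frac{n}{2\kappa^2s}.
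\]
Take $k$ disjoint groups of $b$ coordinates. Let $\cE$ consist of the vectors with one entry $\pm k^{-1/2}$ in each group and zeros elsewhere. Then
\[
\omega(\cE)=\sqrt k\;\E\max_{i\le b}|g_i|\ge c\sqrt{k\log(eb)}
\]
for an absolute $c>0$. For small enough $c_1$, this is at least $4\sqrt m$.

By (G2), with probability at least $1-e^{-m/2}$ the convex hull of $\bm G\cE$ contains the centered ball of radius $2\sqrt m$. By (G1), with at least the same probability $\|\bm{Ax}\|_2\le2\sqrt{qm}$. When both hold, $\bm{Ax}=\bm{Gu}$ for some $\bm u\in\sqrt q\operatorname{conv}\cE$. This vector has $\|\bm u\|_1\le\sqrt{qk}\le\kappa q$. \qed

\section{Proof of Theorem~\ref{thm.hard}}\label{app.hard}
Put $N=n/2$, and note that $n\ge10^5$ by \eqref{eq.hard}. Since $s\le N$, almost surely the input matrix is injective on the projection onto $\bm u^\perp$ of every $s$-dimensional coordinate subspace. Its only $s$-sparse null vectors are then the multiples of $\bm u$. Candidates can thus be verified, and we may try polynomially many guesses. We first try the coordinate vectors, and from now on assume that $\pm\bm u$ is not one of them.

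\emph{Step 1: a sparse linear system.} Guess an index $j$ that maximizes $|u_j|$, so that $u_j^2\ge1/s$. Let $\bm z\in\R^N$ be column $j$ of the input, and let $\bm W_0\in\R^{N\times n}$ consist of the other columns. Let $\bm c\in\R^n$ consist of the entries $-u_i/u_j$, $i\ne j$. Put $\lambda=\|\bm c\|_2>0$, and let $\bm\Pi$ project onto $\bm c^\perp$. Then $\bm W_0\bm c=\bm z$, and it suffices to find $\bm c$.

For a vector $\bm a$, let $\mathcal G(\bm a)$ be the law of $\bm{ac}^T/\lambda^2+\bm Y\bm\Pi$ with $\bm Y$ standard Gaussian. This is a standard Gaussian matrix conditioned to map $\bm c$ to $\bm a$. The covariance $\bm I-\bm{uu}^T$ shows that $\bm z\sim\mathcal N(\bm0,\lambda^2u_j^2\bm I)$ and that, given $\bm z$, the matrix $\bm W_0$ has law $\mathcal G(\bm z)$.

With probability at least $0.99$, $\|\bm z\|_2^2$ is within a factor two of its mean. Then
\begin{equation}\label{eq.z}
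\frac{n\lambda^2}{4s}\le\|\bm z\|_2^2\le n\lambda^2 .
\end{equation}
Condition on such a $\bm z$. By trying $O(m\log(4s))$ values on a geometric grid, we may assume that we have a number $\tilde\lambda$, depending only on $\bm z$ and $\lambda$, with
\begin{equation}\label{eq.grid}
1\le\tilde\lambda^2/\lambda^2\le1+1/(m+1).
\end{equation}

Put $\ell=n/4+m<N$. For any $\bm a\in\R^\ell$ with $\|\bm a\|_2\le\|\bm z\|_2$, we can produce one sample of $\mathcal G(\bm a)$ without knowing $\bm c$. Indeed, extend $\bm a$ to a vector in $\R^N$ of norm $\|\bm z\|_2$. Apply to $\bm W_0$ an orthogonal map that sends $\bm z$ to this vector, and keep the first $\ell$ rows.

\emph{Step 2: an ideal experiment.} Let $\beta=\kappa/3\ge1$, and draw a standard Gaussian $\bm Z\in\R^{m\times n/4}$. Define
\begin{gather*}
\bm B=\big[\,n^{-1/2}\bm Z,\ \beta^{-1}\bm I_m\,\big],\qquad
\bm\Lambda=\operatorname{diag}(\beta^{-1}\bm I_{n/4},\ \bm I_m),\\
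\bm K=\bm{B\Lambda B}^T,\qquad
\bm\Gamma=\bm\Lambda-\bm{\Lambda B}^T\bm K^{-1}\bm{B\Lambda}.
\end{gather*}
Then $\bm0\preceq\bm\Gamma\preceq\bm I$. Independently draw $(\bm\xi,\xi_0)\sim\mathcal N(\bm0,\lambda^2\bm I_{m+1})$, and set
\[
\bm y=\bm K^{1/2}\bm\xi,\qquad
\bm\mu=\bm{\Lambda B}^T\bm K^{-1}\bm y,\qquad
\bm e=\frac{\bm\mu}{\|\bm\mu\|_2},\qquad
\bm f=\frac{\bm{\Gamma e}}{\sqrt{\bm e^T\bm{\Gamma e}}},\qquad
\bm\Gamma'=\bm\Gamma-\bm{ff}^T,
\]
with $\bm f=\bm0$ if $\bm{\Gamma e}=\bm0$. We have $\bm0\preceq\bm\Gamma'\preceq\bm I$ and $\bm\Gamma'\bm e=\bm0$. Hence $\bm I-\bm\Gamma'$ dominates each of $\bm{ee}^T$ and $\bm{ff}^T$. The equation
\[
(\bm I-\bm\Gamma')^{1/2}\bm a=\bm\mu+\xi_0\bm f
\]
is therefore solvable, and its least-norm solution satisfies
\begin{equation}\label{eq.a}
\|\bm a\|_2\le\|\bm\mu\|_2+|\xi_0| .
\end{equation}
Draw $\bm W_1\sim\mathcal G(\bm a)$ and an independent standard Gaussian $\bm W_2\in\R^{\ell\times n}$, and put
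\[
\bm W=(\bm I-\bm\Gamma')^{1/2}\bm W_1+(\bm\Gamma')^{1/2}\bm W_2 .
\]
Let $\bm G$ be the first $n/4$ rows of $\bm W$ and $\bm G'$ the last $m$ rows. Give the decoder
\[
\Om=\big(\bm G^T\bm G/n+\beta^{-2}\bm I\big)^{-1/2},\qquad\bm A=\bm{BW}\Om,\qquad\bm y .
\]

\emph{Step 3: this is a valid instance.} Given $(\bm Z,\bm\xi,\xi_0)$, the matrix $\bm{W\Pi}$ has independent $\mathcal N(\bm0,\bm\Pi)$ rows. It is independent of $\bm{Wc}$, which has law $\mathcal N(\bm\mu+\xi_0\bm f,\lambda^2\bm\Gamma')$. Averaging over $\xi_0$ gives $\bm{Wc}\sim\mathcal N(\bm\mu,\lambda^2\bm\Gamma)$ given $(\bm Z,\bm y)$. Also, $\bm y\sim\mathcal N(\bm0,\lambda^2\bm K)$ given $\bm Z$.

By the Gaussian conditioning formula, given $\bm Z$, the pair $(\bm y,\bm{Wc})$ has the law of $(\bm{Bq},\bm q)$ with $\bm q\sim\mathcal N(\bm0,\lambda^2\bm\Lambda)$. Three facts follow:
\begin{itemize}
\item $\bm y=\bm{BWc}$ almost surely;
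\item $\bm Z$, $\bm G$ and $\bm G'$ are independent;
\item $\bm G'$ is standard Gaussian, and $\bm G$ is a standard Gaussian matrix multiplied on the right by a fixed contraction.
\end{itemize}
Given $\bm G$, the rows of $\bm{BW}=\bm{ZG}/\sqrt n+\bm G'/\beta$ are independent $\mathcal N(\bm0,\Om^{-2})$. So $\bm A$ is standard Gaussian and independent of $\Om$. For $\bm x=\Om^{-1}\bm c$ we have $\bm y=\bm{Ax}$, and $\Om\bm x=\bm c$ has at most $s$ nonzero entries.

By (G2), $\|\bm G\|\le2\sqrt n$ with probability at least $0.99$. In that case $\kappa(\Om)^2\le1+4\beta^2\le\kappa^2$. The decoder thus returns $\bm x$, and with it $\bm c$, with probability at least $0.74$.

\emph{Step 4: simulating the experiment.} Let $\bm F=\bm{ZZ}^T/n$. Then $\bm K\succeq\bm F/\beta$ and $\bm B\bm\Lambda^2\bm B^T=\beta^{-2}(\bm F+\bm I)$. The mean of the inverse Wishart distribution gives $\E\tr\bm F^{-1}=nm/(n/4-m-1)\le8m$. Hence
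\[
\E\|\bm\mu\|_2^2=\lambda^2\,\E\tr\big(\bm K^{-1}\bm B\bm\Lambda^2\bm B^T\big)\le\frac{\lambda^2}{\beta}\big(m+\E\tr\bm F^{-1}\big)\le\frac{27\lambda^2m}{\kappa}.
\]
By \eqref{eq.a}, \eqref{eq.hard} and \eqref{eq.z},
\[
\E\|\bm a\|_2^2\le\lambda^2\Big(\frac{54m}{\kappa}+2\Big)\le56\cdot10^{-5}\,\frac{n\lambda^2}{s}\le0.01\,\|\bm z\|_2^2 .
\]
By Markov's inequality, in the ideal experiment the decoder succeeds and $\|\bm a\|_2\le\|\bm z\|_2$ with probability at least $0.73$.

The reduction runs the same experiment with two changes. It draws $(\bm\xi,\xi_0)$ with variance $\tilde\lambda^2$. It also obtains $\bm W_1$ from $\bm W_0$ as in Step 1, abandoning the guess if $\|\bm a\|_2>\|\bm z\|_2$. No other part of the experiment uses $\bm c$ or $\lambda$.

On the event $\|\bm a\|_2\le\|\bm z\|_2$, the conditional law of $\bm W_1$ is the ideal one. By \eqref{eq.grid}, the ideal density of $(\bm\xi,\xi_0)$ is at most $(\tilde\lambda/\lambda)^{m+1}\le\sqrt e$ times the simulated density. Including the event \eqref{eq.z}, the reduction finds $\bm c$ with probability at least $0.99\cdot0.73/\sqrt e>1/3$. \qed

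\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Don} D. L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell, and P. Randall, ``Compressed sensing with coherent and redundant dictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 31, 2011.
\bibitem{Nam} S. Nam, M. E. Davies, M. Elad, and R. Gribonval, ``The cosparse analysis model and algorithms,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 34, 2013.
\bibitem{DHA} S. Daei, F. Haddadi, and A. Amini, ``Improved recovery of analysis sparse vectors in presence of prior information,'' arXiv:1808.04107.
\bibitem{KR} M. Kabanava and H. Rauhut, ``Analysis $\ell_1$-recovery with frames and Gaussian measurements,'' \emph{Acta Appl. Math.}, vol. 140, 2015.
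\bibitem{ALW} D. Amelunxen, M. Lotz, and J. Walvin, ``Effective condition number bounds for convex regularization,'' arXiv:1707.01775.
\bibitem{GKM} M. Genzel, G. Kutyniok, and M. M\"arz, ``$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?'' arXiv:1710.04952.
\bibitem{TD} R. Takbiri and S. Daei, ``Distribution-aware $\ell_1$ analysis minimization,'' arXiv:2212.13582.
\bibitem{Ky} Vu Khac Ky, ``Fisher widths: Local learning geometry and anisotropic recovery,'' arXiv:2607.20578.
\bibitem{RWY} G. Raskutti, M. J. Wainwright, and B. Yu, ``Restricted eigenvalue properties for correlated Gaussian designs,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
\bibitem{KKMR21} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``On the power of preconditioning in sparse linear regression,'' in \emph{Proc. FOCS}, 2021.
\bibitem{KKMR23} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``Feature adaptation for sparse linear regression,'' in \emph{Proc. NeurIPS}, 2023.
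\bibitem{CMS} G. Chandrasekaran, R. Meka, and K. Stavropoulos, ``Sparse linear regression is easy on random supports,'' preprint, 2025.
\bibitem{CWB} E. J. Cand\`es, M. B. Wakin, and S. P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, vol. 14, 2008.
\bibitem{VL} N. Vaswani and W. Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{WY} Y. Wang and W. Yin, ``Sparse signal reconstruction via iterative support detection,'' \emph{SIAM J. Imaging Sci.}, vol. 3, 2010.
\bibitem{ZZ} C.-H. Zhang and S. S. Zhang, ``Confidence intervals for low dimensional parameters in high dimensional linear models,'' \emph{J. R. Stat. Soc. B}, vol. 76, 2014.
\bibitem{JM} A. Javanmard and A. Montanari, ``Confidence intervals and hypothesis testing for high-dimensional regression,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
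\bibitem{NT} M. Ndaoud and A. B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{RW} H. Rauhut and R. Ward, ``Interpolation via weighted $\ell_1$ minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 40, 2016.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Gor} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{FM} R. Foygel and L. Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
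\bibitem{SWW} D. A. Spielman, H. Wang, and J. Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. COLT}, 2012.
\bibitem{DH} L. Demanet and P. Hand, ``Scaling law for recovering the sparsest element in a subspace,'' \emph{Inf. Inference}, vol. 3, 2014.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{MW} C. Mao and A. S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' preprint, 2021.
\bibitem{ZSWB} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' in \emph{Proc. COLT}, 2022.
\bibitem{KKMR24} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' in \emph{Proc. COLT}, 2024.
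\bibitem{BDT} R.-D. Buhai, J. Ding, and S. Tiegel, ``Computational-statistical gaps for improper learning in sparse linear regression,'' in \emph{Proc. COLT}, 2024.
\bibitem{Rad} T. Radzik, ``Newton's method for fractional combinatorial optimization,'' in \emph{Proc. FOCS}, 1992.
\bibitem{Mir} I. Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.
\end{thebibliography}
\end{document}
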